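\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Learning and Tracking from Cache Hits Alone:\\ Optimal Regret under a Known Popularity Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cache that sees only its own hits must store a file in order to learn about it. We study this problem under independent requests when the popularity profile, such as a Zipf law, is known but the ranking of the files is not. For a fixed ranking, we give a formula that equals the optimal total regret up to universal constant factors. It holds for every library size $L$, cache size $C$, and profile with a positive gap between ranks $C$ and $C+1$. We then let the ranking change $S$ times during $T$ requests. If the $C+1$ largest popularities are distinct, the cache can audit its own regret from its hits, and each change costs a regret logarithmic in $T$. We prove a matching lower bound for log-convex profiles that drop by at most half at the cache boundary, provided that $T/S$ exceeds a polynomial in $L$ and the inverse gap. For a Zipf law with a fixed exponent and $L\ge 2C\ge4$, learning costs $\Theta(L\ln C+C\ln^2C)$. Under the preceding conditions, each change costs this amount plus $\Theta(C\ln(T/S))$.
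\end{abstract}

\section{Introduction}

The operator of a content distribution system often knows the shape of demand better than the identity of the popular items. A Zipf law may fit the requests month after month while the files at its head are replaced. A caching algorithm must then find the files that occupy the top ranks, and notice when they no longer do.

Both tasks are harder when requests are routed only to nodes that hold the requested file. Bura et al.~\cite{bura} call this \emph{partial observation}, and ask how much knowledge of the distribution can help. Their CB-SI algorithm knows the $C$th largest popularity and the gap $\Delta$ below it. Its regret is bounded in time, by a quantity of order $C(L-C)/\Delta^4$. They also argue that low regret should let an algorithm follow changing popularity, and test this by periodically permuting the ranks of a Zipf law.

Once regret is bounded, the size of the bound is what measures the speed of learning. For a Zipf law with exponent one and $L\ge2C$, the bound above has order $LC^9\ln^4L$. How many hits must really be given up to learn a ranking? And how many must be given up each time it changes?

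\subsection*{Main Results}

We first answer the learning question for every profile $\mu_1\ge\dots\ge\mu_L$ with $\mu_C>\mu_{C+1}$. Among the files whose popularity is within $2^{-r}\mu_C$ of $\mu_C$, let $k_r$ belong to the optimal cache and let $m_r$ lie outside it. At scale $r=0$, count all files. We show that the optimal total regret of a policy that knows the profile is, up to universal constant factors,
\begin{equation}\label{psi}
\Psi(\mu)=\sum_{r\ge0:\,m_r>0}h_r\ln\frac{2k_rH}{h_r},\qquad h_r=2^rm_r,\quad H=\sum_{r\ge0}h_r .
\end{equation}
Here $h_r$ is the cost of testing the competitors at scale $r$ with constant confidence. The logarithm pays for losing none of $k_r$ popular files, and for sharing the risk of error among the scales. For Zipf laws with a fixed exponent and $L\ge2C\ge4$, the formula gives $L\ln C+C\ln^2C$.

We next allow $S$ arbitrary changes of ranking, at times that are fixed in advance but unknown. Suppose that the $C+1$ largest popularities are distinct, and let $1/W$ be their smallest relative spacing. We construct a test that recognizes large regret from hits alone, whichever caches were used. Restarting when it fires gives regret $O((S+1)(\Psi+W\ln(2T/\Delta)))$ without knowledge of $S$.

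Finally, suppose that the smallest relative spacing occurs at the cache boundary, as it does for log-convex profiles, and that $\mu_{C+1}\ge\mu_C/2$. For $S\ge1$ and $T/S$ at least a constant times $(L/\Delta)^5$, we show that the minimax regret is
\[
\Theta\Big(S\Big(\Psi+\frac{\mu_C}{\Delta}\ln\frac TS\Big)\Big).
\]
For Zipf laws, the library size therefore affects the cost of relearning but not the coefficient of $\ln T$.

\subsection*{Related Work}

Blasco and G\"und\"uz \cite{blasco} treated caching from hits as a bandit problem, and our model is that of \cite{bura}. For arbitrary request sequences under full observation, regret of order $\sqrt T$ is studied in \cite{paschos}.

Bounded regret from prior knowledge of the means goes back to Lai and Robbins \cite{lr}. Bubeck, Perchet and Rigollet \cite{bpr} identify its exact dependence on the parameters as an open problem. They settle the order for two arms, while their bounds for more arms carry additional logarithms. General structured bandits with bounded regret are treated in \cite{lm,jz}. These works do not determine the optimal total regret of each profile.

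The closest lower bounds concern the number of samples needed to \emph{identify} the best arms. Simchowitz, Jamieson and Recht \cite{sjr} and Chen, Li and Qiao \cite{clq} obtain logarithmic multiplicity factors for top-$k$ identification. We borrow their device of altering the law of an arm's first samples, and the passage to a dense cluster of arms from \cite{clq}. The term $\ln(H/h_r)$ is a regret analogue of the gap entropy of Chen and Li \cite{cl}, whose conjecture was recently resolved \cite{akl,yzz}. Deriving an entropy from disjoint ranges of sample counts follows an idea in \cite{clq2}. Our setting differs in three ways. The policy knows the profile, all cached files share one request, and leaving out a popular file has its own cost.

Unstructured bandits with abrupt changes have worst-case regret of order at least $\sqrt T$ \cite{gm}. Our detection lower bound adapts the window argument of \cite{gm}, in the spirit of Lorden \cite{lorden}. Restarting a learner that underperforms is a familiar idea \cite{wl}. Our contribution there is the test.

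\section{System Model}

The library has $L$ files, the cache holds $C<L$ of them, and $m=L-C$. The \emph{profile} $\mu_1\ge\dots\ge\mu_L\ge0$ sums to one and is known. We write $\theta=\mu_C$ and assume throughout that $\Delta=\mu_C-\mu_{C+1}>0$. An unknown \emph{ranking} assigns these probabilities to the files. In the analysis, we name files by their ranks.

At step $t$, a possibly randomized policy chooses a set $C(t)$ of $C$ files. As in \cite{bura}, changing the cache is free. One request is then drawn independently according to the current ranking. The policy sees the requested file if it is cached, and otherwise learns only that a miss occurred. The regret is
\[
R(T)=\sum_{t=1}^T\Big(\sum_{i\le C}\mu_i-\sum_{u\in C(t)}\mu_u\Big),
\]
whose expectation is the expected number of hits lost against a genie that knows the ranking.

We consider two regimes.
\begin{enumerate}
\item \textbf{Fixed ranking:} $R^*(\mu)$ is the infimum over policies of the maximum over rankings of $\E[R(\infty)]$. A policy can relabel the files at random, so the maximum may be replaced by a uniform average.
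\item \textbf{Changing ranking:} $R^*_{S,T}(\mu)$ is the infimum over policies of the maximum of $\E[R(T)]$ over sequences of rankings that are fixed in advance and change at most $S$ times.
\end{enumerate}

Files $i\le C$ are \emph{good}, with gaps $a_i=\mu_i-\theta$. Files $j>C$ are \emph{bad}, with gaps $\Delta_j=\theta-\mu_j$. At each step, the uncached good files can be paired with the cached bad files. For a fixed ranking, let $N_u$ be the total number of steps in which $u$ is cached, and let $O_i$ be the expected number in which $i$ is not. Then
\begin{equation}\label{decomp}
\E[R(\infty)]=\sum_{i\le C}a_iO_i+\sum_{j>C}\Delta_j\E[N_j].
\end{equation}

Put $\eps_r=2^{-r}\theta$. The counts in \eqref{psi} are
\[
m_r=|\{j>C:\Delta_j\le\eps_r\}|\ \ (r\ge0),\qquad k_0=C,\qquad k_r=|\{i\le C:a_i\le\eps_r\}|\ \ (r\ge1).
\]
Let $\rho_j=\max\{r:\Delta_j\le\eps_r\}$ and $\rho=\max_j\rho_j$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

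\section{Caching with a Fixed Ranking}

\begin{thm}\label{main}
For every $1\le C<L$ and every profile with $\Delta>0$, we have $R^*(\mu)\asymp\Psi(\mu)$.
\end{thm}

\begin{remark}
The lower bound holds on every ranking for any policy that treats files symmetrically, whether or not it knows the profile. The natural guess $\sum_j\theta/\Delta_j\asymp H$ is too small even for $C=1$: if $m_r=2^{\rho-r}$ for $0\le r\le\rho$, then $\Psi=H\ln(2\rho+2)$.
\end{remark}

The two directions are Theorems \ref{upper} and \ref{lower}.

\subsection{Caching Bandit with a Known Profile}

The CB-KP algorithm runs independent trials until one lasts forever. A trial caches the files with the largest optimistic indices. It is abandoned when too few files remain plausible candidates for some part of the profile. Define
\[
\pi_r=\sum_{s=0}^r2^{s-r-1}\frac{h_s}H,\qquad \ell_r=\ln\frac{4k_r}{\pi_r},\qquad
\nu_r=\frac{2^{12}}\theta\sum_{s=0}^r(3/2)^{r-s}4^s\ell_s .
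\]
We have $\sum_{r\ge0}\pi_r=1$, $\pi_r\ge h_r/(2H)$ and $\pi_{r+1}\ge\pi_r/2$. Hence $\ell_r\ge\ln4$ and $\ell_{r+1}\le3\ell_r/2$. Since $m_r$ is nonincreasing,
\begin{equation}\label{sizes}
\frac32\le\frac{\nu_{r+1}}{\nu_r}\le8,\qquad \sum_rm_r\nu_r\eps_r\le2^{14}\sum_sh_s\ell_s\lesssim\Psi .
\end{equation}

\emph{Warm-up.} Scanning the library in turn would keep very popular files out for too long. We use instead a multiplicative update reminiscent of fractional paging \cite{bbn}. Let $k$ be the number of good files with $\mu_i\le2\theta$, and put $\eta=k/(k+m)$ and $T_0=\lceil\nu_0/\eta\rceil$. Each file has odds $o_u\le m/k$, initially $m/C$. Put $y_u=1/(1+o_u)\ge\eta$, so that $\sum_uy_u=C$.

For $T_0$ steps, draw a cache with inclusion probabilities $y_u$, for example by systematic sampling \cite{madow}. After a hit on $u$, record the hit with probability $\eta/y_u$ and halve $o_u$. Then raise every $o_v<m/k$ continuously at rate $1-y_v$, until $\sum_vy_v=C$ again. This terminates because $L\eta\le C$. At the end, let $\hat\mu_{u,0}$ be the number of recorded hits on $u$ divided by $\eta T_0$.

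\emph{Indices.} After the warm-up, the steps in which $u$ is cached are divided into rounds $r=1,2,\dots$ of $\lceil\nu_r\rceil$ steps. Let $\hat\mu_{u,r}$ be its hit frequency in round $r$. Its index $U_u$ is the minimum of $\hat\mu_{u,r}+\eps_r$ over its completed rounds, including round $0$.

\emph{Checks.} For $0\le q\le\rho$, the interval $[\theta+\eps_q/4,\theta+\eps_q/2]$ contains at most $k_q-1$ profile values. Choose $z_q$ in its interior at distance at least $\eps_q/(8k_q)$ from every profile value, and let $c_q=|\{i:\mu_i>z_q\}|$. Let $s_q$ be the least $s>q$ with $\nu_s\ge k_q^2\nu_q$. A file $u$ is \emph{ruled out at level $q$} if $U_u<\theta+\eps_q/8$, or if $\hat\mu_{u,s}<z_q$ for a completed round $s\ge s_q$.

\begin{algorithm}
\caption{CB-KP Algorithm}
\begin{algorithmic}
\LOOP
\STATE Discard all data and run the warm-up
\WHILE{at least $C$ indices are $\ge\theta$ and, for each $q\le\rho$, at least $c_q$ files are not ruled out at level $q$}
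\STATE Cache the $C$ files with the largest indices for one step, and update the indices
\ENDWHILE
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{upper}
Under CB-KP, $\E[R(\infty)]\lesssim\Psi$ for every fixed ranking.
\end{thm}

We begin with the cost of the warm-up.

\begin{lem}\label{warm}
The expected regret of one warm-up is $O(m\ell_0)=O(\Psi)$.
\end{lem}
\begin{proof}
Call a file heavy if $\mu_u>2\theta$, and light otherwise. There are $k+m$ light files. Let $Z$ be the expected number of missed requests for heavy files, and $X$ the number of hits on light files. While the odds are being raised, $\sum_vy_v\ge C$, so
\[
\sum_{\rm heavy}(1-y_v)\le\sum_{\rm light}(y_v-\eta)\le(1-\eta)\sum_{{\rm light},\ o_v<m/k}y_v .
\]
The left side bounds the growth rate of $\sum_{\rm heavy}o_v$. The last sum is the growth rate of $\sum_{\rm light}\ln o_v$, whose total growth is at most $(k+m)\ln(C/k)+X\ln2$. In one step, halving lowers a heavy $o_v$ by $\mu_vy_vo_v/2=\mu_v(1-y_v)/2$ in expectation. The heavy odds initially sum to at most $m$. Therefore
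\[
Z/2\le m+m\ln C+(1-\eta)\E[X]\ln2 .
\]
Bad files are cached for at most $kT_0+Z/(2\theta)$ steps in total, in expectation. Thus $\E[X]\le3\theta kT_0+Z/2$. Since $(1-\eta)k=m\eta$ and $\ln2<1$, we get $Z\lesssim m\ln(2C)+m\theta\nu_0$. The regret is at most the expected number of missed requests for good files, which is at most $Z+2\theta k(1-\eta)T_0\lesssim m\ell_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
It suffices to show that a trial lasts forever with probability at least $1/2$ and has expected regret $O(\Psi)$. Extend each file's observations by independent samples, so that every $\hat\mu_{u,r}$ is defined. Each is a scaled binomial variable, including for $r=0$, and Bernstein's inequality gives
\begin{equation}\label{bern}
\Pb\big(\pm(\hat\mu_{u,r}-\mu_u)\ge y\big)\le\exp\Big(-\frac{\nu_ry^2}{2(\mu_u+y)}\Big).
\end{equation}
We do not use independence between files.

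\emph{Survival.} For a good file $i$, let $q(i)$ be the largest $r$ for which it is counted in $k_r$, with $q(i)=\infty$ if $a_i=0$. Put $b_i=\max(1,a_i/\theta)$ and
\[
F_i=\{\hat\mu_{i,s}<\mu_i-\max(a_i/2,\eps_s)\text{ for some }s\}.
\]
Outside $F_i$, we always have $U_i\ge\theta+a_i/2$. Write $q=q(i)$, and note that $a_i>\eps_q/2$ when $q$ is finite. For round $s$, the exponent in \eqref{bern} is at least $20b_i\ell_{\min(s,q)}(3/2)^{(s-q)_+}$ in magnitude. To see this, use $\mu_i+y\le3\theta$ if $a_i\le\theta$, and $\mu_i+y\le3a_i$ otherwise. Summing square roots over $s$ gives
\begin{equation}\label{fail}
\Pb(F_i)^{1/2}\le\frac2{b_i}\sum_{s\le q(i)}\pi_s(4k_s)^{-10}.
\end{equation}
Exactly $k_s$ files have $q(i)\ge s$, so $\sum_i\Pb(F_i)\le1/4$.

For any file $v$, level $q$ and round $s\ge s_q$, \eqref{bern} also gives
\begin{equation}\label{side}
\Pb(\hat\mu_{v,s}\text{ is not strictly on the same side of }z_q\text{ as }\mu_v)\le\exp\big(-10\ell_q(3/2)^{s-s_q}\big).
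\end{equation}
The sum of these bounds over $q$, $s$, and the files counted in $k_q$ is at most $1/4$. Suppose that none of these errors and no $F_i$ occurs. All good indices then stay at least $\theta$, and files above $z_q$ keep indices above $\theta+\eps_q/8$. A good file not counted in $k_q$ has $a_i>\eps_q$, so $\hat\mu_{i,s}\ge\theta+a_i/2>z_q$ for $s>q$. Hence no file above $z_q$ is ever ruled out at level $q$, and the trial lasts forever.

\emph{Cost of the bad files.} After the warm-up, every cached file has index at least $\theta$. The sum of $U_j-\mu_j$ over the steps in which a bad file $j$ is cached is therefore at most
\[
\Phi_j=\sum_{r\ge0}\lceil\nu_{r+1}\rceil(\hat\mu_{j,r}+\eps_r-\mu_j)\one\{\hat\mu_{j,r}+\eps_r\ge\theta\}.
\]
By \eqref{bern}, $\|\hat\mu_{j,r}+\eps_r-\mu_j\|_4\lesssim\eps_r$. For $r\ge\rho_j+2$, the indicator requires a deviation of at least $\eps_{\rho_j}/4$, which has probability at most $\exp(-(3/2)^{r-\rho_j})$. H\"older's inequality and \eqref{sizes} give $\|\Phi_j\|_2\lesssim\sum_{r\le\rho_j}\nu_r\eps_r$. Thus $\Phi=\sum_j\Phi_j$ satisfies $\|\Phi\|_2\lesssim\Psi$.

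At each step, pair every uncached good file $i$ with a cached bad file $j$. The pair costs $a_i+\Delta_j$, and $\Delta_j\le U_j-\mu_j$. Call it \emph{exceptional} if $a_i>8(U_j-\mu_j)$. Apart from the terms $a_i$ of exceptional pairs, the total cost is at most $9\Phi$.

\emph{Exceptional pairs.} In such a pair, $U_i\le U_j<\theta+a_i/8$, so $F_i$ occurs. Also $a_i>8\Delta$, so $q=q(i)\le\rho$, and $\mu_i>z_q$. We claim that the cache contains one of the following:
\begin{itemize}
\item a bad file with index at least $\theta+\eps_q/8$;
\item a good file below $z_q$ that is not ruled out at level $q$.
\end{itemize}
If $U_j\ge\theta+\eps_q/8$, then $j$ is such a file. Otherwise $i$ is ruled out at level $q$. The trial is still running, so some file below $z_q$ is not ruled out. Its index exceeds $U_j$, so it is cached. This proves the claim.

The first alternative occurs in at most $8\Phi/\eps_q$ steps. For the second, there are at most $k_q$ candidates $v$. Before it is ruled out, each is cached for at most
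\[
\sum_{s\le s_q}\lceil\nu_s\rceil+\sum_{s\ge s_q}\lceil\nu_{s+1}\rceil\one\{\hat\mu_{v,s}\ge z_q\}
\]
steps. By \eqref{sizes} and \eqref{side}, this has $L^2$ norm $O(k_q^2\nu_q)$. Since $a_i\le b_i\eps_q$, \eqref{fail} gives $a_i\Pb(F_i)^{1/2}\le\eps_qk_q^{-10}$. By Cauchy--Schwarz, the remaining expected cost is at most a constant times
\[
\sum_{q\le\rho}(k_q-k_{q+1})\,\eps_qk_q^{-10}\Big(\frac\Psi{\eps_q}+k_q^3\nu_q\Big)\le\Psi\sum_{n\ge1}n^{-10}+\sum_{q\le\rho}\nu_q\eps_q\lesssim\Psi .
\]
Adding Lemma \ref{warm} completes the proof.
\end{proof}

\subsection{Lower Bound}

\begin{thm}\label{lower}
Under a uniformly random fixed ranking, every policy has $\E[R(\infty)]\gtrsim\Psi$.
\end{thm}

Fix a policy and write $R=\E[R(\infty)]$. We may assume $R<\infty$, so that $N_i=\infty$ almost surely for every good file. Our main tool says that a policy cannot put a rarely cached file on a list without also listing many files of similar popularity.

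\begin{lem}\label{list}
Fix $\tau\ge0$ and a time $t$. Let $\mathcal J$ be a set of files, determined by the policy's randomness and observations up to $t$, each cached at most $\tau$ times up to $t$. Write $p_u=\Pb(u\in\mathcal J)$. Let $G$ be a set of $M\ge1$ ranks and let $j\notin G$. Suppose that $\mu_i\ge x>0$ and $0\le\mu_i-\mu_j\le D$ for all $i\in G$, and put $d=D^2/x$. Then
\begin{align}
p_j^3&\le e^{6\tau d}\,(p_j+p_i)/2\qquad\text{for each }i\in G,\label{pair}\\
p_j^3&\le e^{54\tau d}\Big(M^{-1/2}+\frac4M\sum_{i\in G}p_i\Big).\label{many}
\end{align}
The same holds for $\mathcal J=\{u:N_u\in J\}$ with a fixed $J\subseteq[0,\tau]$.
\end{lem}
\begin{proof}
Let $\mathcal A$ consist of $j$ and a nonempty subset of $G$. Put $x_0=\min_{i\in\mathcal A\setminus\{j\}}\mu_i$ and $\Gamma=\sum_{u\in\mathcal A}|\mu_u-x_0|$. We first prove
\begin{equation}\label{cluster}
p_j^3\le e^{6\tau\Gamma^2/x_0}\,\frac1{|\mathcal A|}\sum_{u\in\mathcal A}p_u .
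\end{equation}
Consider an observer who sees everything the policy sees, and is told at the start the ranks of all files outside $\mathcal A$. A file of $\mathcal A$ stays \emph{hidden} until it is selected for a step that brings its number of cached steps above $\tau$. Its rank is then disclosed, before that step's request. The policy ignores the disclosures.

Define a second law $\Qb$ by changing the hit probabilities of hidden files, with the miss probability taking up the difference.

(a) If at least two hidden files are uncached, each cached hidden file gets probability $x_0$. The miss probability is then at least $x_0$. Indeed, only $j$ can be raised, and by at most $x_0$. If it is raised, two uncached files have popularity at least $x_0$, and otherwise at least one does. Let $\gamma_s\le\Gamma$ be the sum of $|\mu_u-x_0|$ over the cached hidden files at step $s$. The $\chi^2$ divergence of the true observation law from the new one is at most $2\gamma_s^2/x_0$. Since $\sum_s\gamma_s\le\tau\Gamma$, these steps contribute at most $2\tau\Gamma^2/x_0$ in total.

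(b) Otherwise, each hidden file gets the average popularity of the hidden files. This changes nothing unless at least two are hidden. In that case the average is at least $x_0/2$, so by data processing from the full request the divergence is at most $2\Gamma^2/x_0$. There are at most $2\tau$ such steps. To see this, take two files hidden at the last such step, and note that every such step caches at least one of them.

The conditional divergences $\chi_s^2$ thus sum to at most $6\tau\Gamma^2/x_0$ on every path. The squared likelihood ratio divided by $\prod_s(1+\chi_s^2)$ is a $\Qb$-martingale. Hence
\[
\E_\Qb[(d\Pb/d\Qb)^2]\le e^{6\tau\Gamma^2/x_0}.
\]

Under $\Qb$, the observation law depends only on what the observer knows. The undisclosed ranks therefore remain uniformly assigned to the hidden files. Let $\zeta$ be the reciprocal of the number of hidden files while $j$ is hidden, and zero afterwards. A disclosure does not increase $\zeta$ in expectation, so $\E_\Qb[\zeta]\le1/|\mathcal A|$ at time $t$. Put $Z=|\mathcal J\cap\mathcal A|$, and read $0/0$ as $0$. All files counted by $Z$ are hidden, so $\E_\Qb[\one\{j\in\mathcal J\}/Z]\le\E_\Qb[\zeta]$. The inequalities of H\"older and Cauchy--Schwarz give
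\[
p_j^3\le\E\big[\one\{j\in\mathcal J\}/\sqrt Z\big]^2\,\E[Z]\le e^{6\tau\Gamma^2/x_0}\,\E[Z]/|\mathcal A|,
\]
which is \eqref{cluster}.

Taking $\mathcal A=\{i,j\}$ proves \eqref{pair}. For \eqref{many}, sort $G$ and form $n=\lfloor M/b\rfloor\ge b$ consecutive blocks of size $b=\lfloor\sqrt M\rfloor$. At least half of them have popularity range at most $2D/n$. One of these has $\sum p_i\le(2/n)\sum_{i\in G}p_i$. Apply \eqref{cluster} to that block and $j$, using $\Gamma\le3D$, $b+1\ge\sqrt M$ and $nb\ge M/2$. The last assertion follows by letting $t\to\infty$.
\end{proof}

The next lemma extracts the cost of caching bad files.

\begin{lem}\label{badcost}
For every bad file $j$ and $r\ge1$,
\begin{equation}\label{mult}
\E[N_j]\gtrsim\frac{\theta\ln k_r}{(\eps_r+\Delta_j)^2}.
\end{equation}
Moreover, $R\gtrsim\sum_{r\le\rho}h_r\ln(2H/h_r)$. In particular, $R\gtrsim H\ge m$.
\end{lem}
\begin{proof}
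The list $\{u:N_u\le\tau\}$ almost surely contains no good file. If $k_r\ge2$, apply \eqref{many} to the files counted in $k_r$, with $d=(\eps_r+\Delta_j)^2/\theta$ and $\tau=\ln k_r/(216d)$. This gives $\Pb(N_j\le\tau)\le2^{-1/12}$, proving \eqref{mult}. Similarly, \eqref{pair} with $i=C$ gives
\begin{equation}\label{base}
\Pb\big(N_j>\theta/(60\Delta_j^2)\big)\ge1-\sqrt{e^{0.1}/2}>1/4 .
\end{equation}

Put $H_r=2^r|\{j:\rho_j=r\}|$ and $H'=\sum_rH_r$. For each $r$ with $H_r>0$, let $j_r$ minimize $\E[N_j]$ subject to $\rho_j=r$, and put $g_r=\theta4^{-r}\E[N_{j_r}]$. Then $R\ge\frac12\sum_rH_rg_r$ by \eqref{decomp}, and $g_r\ge1/240$ by \eqref{base}.

We show that few of the $g_r$ can be small. Fix $y\ge1$ and suppose that $2M$ scales $r\ge1$ have $g_r\le y$. For each of them, \eqref{base} and Markov's inequality give
\[
\Pb(N_{j_r}\in J_r)\ge1/8,\qquad J_r=\big(4^r/(60\theta),\ 8y4^r/\theta\big].
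\]
Let $G$ consist of the files $j_s$ of the $M$ largest of these scales. For each of the other $M$ scales $r$, apply \eqref{many} with $D=\eps_r$ and $x=\theta/2$:
\[
8^{-3}e^{-864y}\le M^{-1/2}+\frac4M\sum_{i\in G}\Pb(N_i\in J_r).
\]
A number lies in at most $1+\log_4(480y)\le6y$ of the intervals $J_r$. Averaging over $r$ bounds the right side by $25yM^{-1/2}$. Hence $|\{r:g_r\le y\}|\le e^{ay}$ for a universal constant $a$.

It follows that $\sum_re^{-(a+1)\lceil g_r\rceil}\le\sum_{n\ge1}e^{-n}<1$. Gibbs' inequality now yields
\[
\sum_rH_r\ln(H'/H_r)\le(a+1)\sum_rH_r\lceil g_r\rceil\lesssim R .
\]
Finally, $h_r=\sum_{s\ge r}2^{r-s}H_s$ and $H\le2H'\lesssim R$. Therefore
\[
\sum_{r\le\rho}h_r\ln\frac{2H}{h_r}\le\sum_{s:H_s>0}H_s\sum_{r\le s}2^{r-s}\ln\frac{2^{s-r+2}H'}{H_s}\lesssim R.\qedhere
\]
\end{proof}

We must also account for good files that are left out. Write $V(K)=\sum_{i\le C-K}O_i$.

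\begin{lem}\label{band}
Let $K,M,n\ge1$ be integers with $K+M\le C$ and $n\le m$. Suppose that the popularities of ranks $C-K-M+1,\dots,C+n$ lie in an interval of length $D$, and that $\mu_{C-K}\ge x>0$. Put $d=D^2/x$.
\begin{enumerate}
\item[(i)] If $n\ge40K$, then $V(K)\gtrsim(n/d)\ln(1+M/K)$.
\item[(ii)] If $n<40K$, $M\ge K^{10}$, and $M$ exceeds a universal constant, then $V(K)\gtrsim(n/d)\ln M$.
\end{enumerate}
\end{lem}
\begin{proof}
Take $G=\{C-K-M+1,\dots,C-K\}$. Let $f_t$ be the expected number of uncached ranks at most $C-K$ at step $t$, so that $V(K)=\sum_tf_t$. Let $\mathcal J$ list the files that are uncached at step $t$ and have been cached at most $\tau$ times. Then $\sum_{i\in G}p_i\le f_t$.

(i) Take $\tau=1/(60d)$ if $M<2500K$, and $\tau=\ln(M/K)/(216d)$ otherwise. Let $e_t$ be the expected number of cached ranks among $C+1,\dots,C+n$. Then $e_t\le f_t+K$. We claim that
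\[
\sum_{s<t}e_s\le n\tau/20\quad\Longrightarrow\quad f_t\ge0.4\min(M,K).
\]
If $e_t\ge n/20$, then $f_t\ge K$. Otherwise, averaging and Markov's inequality give a rank $j\in\{C+1,\dots,C+n\}$ with $p_j\ge0.9$. For $M<2500K$, \eqref{pair} then gives $p_i\ge0.4$ for all $i\in G$. For $M\ge2500K$, the inequality $f_t<K$ and \eqref{many} would give $0.729\le5(K/M)^{1/4}<0.71$. This proves the claim.

Under the same premise, it follows that $f_t\ge e_t\min(1,M/K)/3.5$. If the premise always holds, then $V(K)=\infty$. Otherwise, summing up to the last $t$ at which it holds gives $V(K)\ge\min(1,M/K)\,n\tau/70$, which proves (i).

(ii) Take $\tau=\ln M/(540d)$ and $t\le\tau+1$, so that $\mathcal J$ contains every uncached file. At least $n$ of the first $C+n$ ranks are uncached. If $f_t<n/2$, some $j\in\{C-K+1,\dots,C+n\}$ therefore has $p_j\ge n/(2K+2n)\ge1/(4K)$. By \eqref{many},
\[
M^{-0.3}/64\le p_j^3\le M^{0.1}(M^{-1/2}+80K/M)\le81M^{-0.4},
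\]
which is false for large $M$. Hence $f_t\ge n/2$ for all $t\le\tau+1$, and $V(K)\ge n\tau/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By Lemma \ref{badcost}, it remains to show that $\sum_rh_r\ln k_r\lesssim R$.

\emph{Scales $r\ge1$.} Fix a large universal constant $M_0$. Call $r\in\{1,\dots,\rho\}$ \emph{steep} if $k_r>\max(M_0,k_{r+5}^{16})$. For such $r$, apply Lemma \ref{band} with $K=k_{r+5}$, $M=k_r-K$, $n=m_r$, $D=2\eps_r$ and $x=\theta$. In either case of the lemma, $h_r\ln k_r\lesssim\eps_rV(k_{r+5})$. By \eqref{decomp},
\begin{equation}\label{steep}
\sum_{r\text{ steep}}h_r\ln k_r\lesssim\sum_{i\le C}O_i\sum_{r:\,\eps_{r+5}<a_i}\eps_r\le64R .
\end{equation}
At any other scale in this range, $2^r\ln k_r\le2^r\ln M_0+\frac12\,2^{r+5}\ln k_{r+5}$. For a bad file $j$, apply this to $r\le\rho_j-5$ and rearrange:
\[
\frac12\sum_{r=1}^{\rho_j}2^r\ln k_r\le2^{\rho_j+1}\ln M_0+\sum_{r\le\rho_j,\ r\text{ steep}}2^r\ln k_r+\sum_{r=\max(1,\rho_j-4)}^{\rho_j}2^r\ln k_r .
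\]
The last sum is $O(\Delta_j\E[N_j])$ by \eqref{mult}. Summing over $j$, and using \eqref{steep} and $H\lesssim R$, gives $\sum_{r\ge1}h_r\ln k_r\lesssim R$.

\emph{Scale zero.} We need $m\ln C\lesssim R$. The preceding bound, together with \eqref{mult} for $r=1$ and the files with $\rho_j=0$, gives $m\ln(2k_1)\lesssim R$.

For $s\ge1$, put $x_s=(3/2)^s\theta$ and $K_s=|\{i\le C:\mu_i\le x_s\}|$, so that $K_1=k_1$. Whenever $m\ge40K_s$, Lemma \ref{band}(i) with $n=m$, $x=x_s$ and $D=x_{s+1}$ gives
\[
m\ln(K_{s+1}/K_s)\lesssim x_sV(K_s).
\]
Also $\sum_sx_sV(K_s)\le\sum_{i:\mu_i>3\theta/2}3\mu_iO_i\le9R$. Telescoping gives $m\ln(\min(C,m/40)/k_1)\lesssim R$, and hence $m\ln\min(C,m)\lesssim R$. We are done unless both $m$ and $k_1$ are less than $\sqrt C$.

In that case, show the policy every request. The posterior mean popularity of a file is then nondecreasing in its request count, as one sees by exchanging the ranks of two files (cf.\ \cite{bg}). It is therefore optimal to leave out the $m$ least requested files, with ties broken uniformly.

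Suppose that $v\ge m$ files with $\mu_i>3\theta/2$ have not yet been requested. At most $v+k_1+m$ files have count zero, so each of these $v$ files is left out with probability at least $m/(v+k_1+m)$. Each has $a_i\ge\mu_i/3$, and their total popularity is the probability that $v$ drops by one in the next step. Consequently,
\[
R\ge\frac m3\sum_{v=m}^{C-k_1}\frac1{v+k_1+m}\ge\frac m3\ln\frac{C+m+1}{2m+k_1}\ge\frac m3\ln\frac{\sqrt C}3 .
\]
Together with $R\gtrsim m$, this completes the proof.
\end{proof}

\section{Caching with a Changing Ranking}

We now assume $\mu_1>\dots>\mu_{C+1}$ and define
\[
W=\max_{i\le C}\frac{\mu_i}{\mu_i-\mu_{i+1}}\ \ge\ \frac\theta\Delta .
\]
Equality holds for log-convex profiles, that is, when $\mu_{i+1}/\mu_i$ is nondecreasing. Zipf and geometric laws are examples.

\begin{thm}\label{track}
There is a universal constant $A_0$ with the following property. If $W=\theta/\Delta$, $\mu_{C+1}\ge\theta/2$, $S\ge1$ and $T/S\ge A_0(L/\Delta)^5$, then
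\[
R^*_{S,T}(\mu)\asymp S\Big(\Psi+\frac\theta\Delta\ln\frac TS\Big).
\]
\end{thm}

\subsection{Caching Bandit with a Regret Audit}

The optimal hit rate is known, so one could compare it with the observed hit rate. That comparison includes the noise of the most popular files. One could instead test each cached file separately, but a large loss can be spread over many small shifts of rank. We combine the two approaches by clipping popularities at a level that depends on the length of the interval being examined.

Set $B=A_1(\Psi+W\ln(2T/\Delta))$ for a large universal constant $A_1$. For an interval $I$ of $n$ steps, choose a level $z$ as follows. If $B/n\le\Delta/2$, let $z=\mu_{C+1}+\Delta/2$. Otherwise put $z'=\mu_{C+1}+B/n$, and choose $z\in[z',z'e^{1/(2W)}]$ with
\begin{equation}\label{away}
|\ln(z/\mu_i)|\ge1/(4W)\qquad\text{for all }i\le C .
\end{equation}
This is possible because the numbers $\ln\mu_i$, $i\le C$, are $1/W$-separated. The first choice of $z$ also satisfies \eqref{away}.

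In this subsection, $N_u$ and $X_u$ count the cached steps and hits of $u$ within $I$, and $R(I)$ is the regret incurred in $I$. The audit statistic is $Y(I)=Y_-+Y_+$, where
\[
Y_-=\sum_u(zN_u-X_u)_+-n\sum_{i\le C}(z-\mu_i)_+,\qquad
Y_+=\sum_{u:\,N_u\ge n/2}(X_u-zN_u)_+\frac{n-N_u}{N_u}.
\]
It can be computed without knowing the ranking.

\begin{algorithm}
\caption{CB-Audit Algorithm}
\begin{algorithmic}
\STATE Start a run of CB-KP
\FOR{$t=1,\dots,T$}
\STATE Execute one step of the current run
\IF{$Y([s,t])\ge B/3$ for some step $s$ of the current run}
\STATE Start a fresh run of CB-KP
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{auditthm}
Suppose that $\mu_1>\dots>\mu_{C+1}$. For every sequence of rankings, fixed in advance, with at most $S$ changes, CB-Audit satisfies
\[
\E[R(T)]\lesssim(S+1)\big(\Psi+W\ln(2T/\Delta)\big).
\]
The algorithm uses $\mu$ and $T$, but not $S$.
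\end{thm}

The proof rests on the following property of the audit, which holds for any policy.

\begin{lem}\label{audit}
Let $I\subseteq\{1,\dots,T\}$ be an interval on which the ranking is constant. With probability at least $1-T^{-3}$, both of the following implications hold:
\[
R(I)\ge B\ \Longrightarrow\ Y(I)\ge B/3,\qquad Y(I)\ge B/3\ \Longrightarrow\ R(I)\ge B/5 .
\]
\end{lem}
\begin{proof}
Let $P=\{u:\mu_u>z\}$, which contains only good files, and put $d_u=|\mu_u-z|$. Since $\sum_uN_u=nC$, we have $R(I)=R_-+R_+$, where
\[
R_-=\sum_{u\notin P}d_uN_u-n\sum_{i\le C}(z-\mu_i)_+,\qquad R_+=\sum_{u\in P}d_u(n-N_u).
\]
Here $R_-$ is the regret for the clipped popularities $\min(\mu_u,z)$. By construction, $z-\mu_{C+1}\ge\max(B/n,\Delta/2)$. Pairing uncached good files with cached bad files therefore gives
\begin{equation}\label{clip}
R_-\ge\frac Bn\sum_{u\in P}(n-N_u),\qquad R_-\ge\frac\Delta2\sum_{j>C}N_j .
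\end{equation}

\emph{Noise below the level.} For the first choice of $z$, no good file lies below $z$. For the second, $z-z'\le z'/W\le B/n+\Delta\le3B/n$. Telescoping $\mu_i\le W(\mu_i-\mu_{i+1})$ then shows that the good files below $z$ have total popularity at most $4WB/n$. In both cases, \eqref{clip} gives
\[
\sum_{u\notin P}\mu_uN_u\le4WB+2WR_- .
\]
For constants $|\alpha_u|\le1$, conditioning on one step at a time shows that
\begin{equation}\label{mgf}
\E\exp\Big(\sum_u\big[\alpha_u(X_u-\mu_uN_u)-\alpha_u^2\mu_uN_u\big]\Big)\le1,
\end{equation}
because $1+\sum_{u\in C(t)}\mu_u(e^{\alpha_u}-1)\le\exp\sum_{u\in C(t)}\mu_u(\alpha_u+\alpha_u^2)$. Put $Z=\sum_{u\notin P}(X_u-\mu_uN_u)$ and $\delta=1/(3T^3)$. Take $\alpha_u=\pm1/(400W)$ outside $P$ and zero on $P$. With probability at least $1-2\delta$,
\begin{equation}\label{noise}
|Z|\le B/100+R_-/200+400W\ln(1/\delta).
\end{equation}

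\emph{Errors on individual files.} Put $\xi_u=(|X_u-\mu_uN_u|-d_uN_u/2)_+$, $\Xi=\sum_u\xi_u$ and $\lambda_u=d_u/\max(z,\mu_u)$. A bad file has $1/\lambda_j\le2\theta/\Delta_j$. A good file has $1/\lambda_i\le1+1/|\ln(z/\mu_i)|$. By \eqref{away} and the separation of the $\ln\mu_i$, every $\lambda_u$ is at least $1/(5W)$, and
\[
\sum_u1/\lambda_u\lesssim H+C+W\ln(2C)\lesssim\Psi+W\ln(2/\Delta).
\]
The last step uses $C\le1/\theta$ and $\theta\le e^{-(C-1)/W}$.

Let $\alpha=1/(10W)$ and $E_u^\pm=\exp\big(\frac{\lambda_u}2[\pm(X_u-\mu_uN_u)-d_uN_u/2]\big)$. Since $\lambda_u\mu_u\le d_u$, \eqref{mgf} shows that any product of these variables over distinct files has expectation at most one. By convexity,
\[
e^{\alpha\xi_u}\le1+\frac{2\alpha}{\lambda_u}(E_u^++E_u^-).
\]
Expanding the product over $u$ gives $\E[e^{\alpha\Xi}]\le\exp(4\alpha\sum_u1/\lambda_u)$. So, with probability at least $1-\delta$, we have $\Xi\le4\sum_u1/\lambda_u+10W\ln(1/\delta)$. For $A_1$ large enough, this implies
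\begin{equation}\label{small}
\Xi+400W\ln(1/\delta)\le B/100 .
\end{equation}

\emph{Comparison.} Assume \eqref{noise} and \eqref{small}. For $u\notin P$, we have $(X_u-zN_u)_+\le\xi_u$. For $u\in P$, we have $d_uN_u/2-\xi_u\le X_u-zN_u\le3d_uN_u/2+\xi_u$. Consequently,
\[
R_--Z\le Y_-\le R_--Z+\Xi,\qquad 0\le Y_+\le\tfrac32R_++\Xi .
\]
Thus $Y(I)\le1.5R(I)+0.03B$, which proves the second implication.

For the first, suppose that some $u\in P$ has $N_u<n/2$. Then $R_-\ge B/2$ by \eqref{clip}, and $Y(I)\ge0.995R_--0.02B>B/3$. If there is no such file, then $Y_+\ge R_+/2-\Xi$. Hence $Y(I)\ge R(I)/2-0.02B$, which exceeds $B/3$ when $R(I)\ge B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{auditthm}]
Let $\mathcal E$ be the event that Lemma \ref{audit} holds for all intervals of constant ranking. Then $\Pb(\mathcal E^c)\le1/T$. Call a run \emph{costly} if it incurs regret at least $B/5$ before the ranking next changes. By Theorem \ref{upper} and Markov's inequality, for $A_1$ large enough each run is costly with conditional probability at most $1/2$.

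On $\mathcal E$, every run except the last is costly or spans a change. The expected number $\bar n$ of runs therefore satisfies $\bar n\le\bar n/2+S+1+T\,\Pb(\mathcal E^c)$, so $\bar n\le2S+4$. Cut time at all restarts and changes. On $\mathcal E$, each resulting piece has regret at most $B+1$. Hence $\E[R(T)]\le(3S+4)(B+1)+1$.
\end{proof}

\subsection{Lower Bound}

We first show that the cost in Theorem \ref{main} is paid within polynomially many requests. This lemma needs only $\Delta>0$.

\begin{lem}\label{finite}
If $n$ is at least a sufficiently large universal constant times $(L/\Delta)^3$, then every policy has $\E[R(n)]\gtrsim\Psi$ under a uniformly random fixed ranking.
\end{lem}
\begin{proof}
Write $R_n=\E[R(n)]$ and $R^*=R^*(\mu)$. After $n$ steps, hold the cache that was used most often. It is suboptimal with probability at most $2R_n/(n\Delta)$. From then on, add up the increments $\sum_{i\le C}\mu_i-\Delta/2-\one\{\text{hit}\}$. If the sum reaches $1/\Delta$, switch to a policy whose worst-case regret is arbitrarily close to $R^*$.

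If the held cache is optimal, Hoeffding's lemma shows that the exponential of $4\Delta$ times the sum is a supermartingale. A switch then has probability at most $e^{-4}$. Otherwise the drift is at least half the regret per step, and Wald's identity bounds the expected regret before the switch by $4/\Delta$. Thus
\[
R^*\le R_n+e^{-4}R^*+\frac{2R_n}{n\Delta}\Big(\frac4\Delta+R^*\Big).
\]
Since $H\le2L/\Delta$, we have $R^*\asymp\Psi\le H\ln(2CH)\lesssim(L/\Delta)^2$. The last term is therefore at most $R_n$, and $R_n\ge R^*/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{track}]
For the upper bound, run CB-Audit separately on blocks of $\lceil T/S\rceil$ steps. There are at most $S$ blocks, and $\ln(2\lceil T/S\rceil/\Delta)\lesssim\ln(T/S)$. Theorem \ref{auditthm} gives the result.

For the lower bound $S\Psi$, draw independent uniform rankings on $S$ blocks of $\lfloor T/S\rfloor$ steps, and apply Lemma \ref{finite}.

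For the other term, use $\lceil S/2\rceil$ blocks of $n=\lfloor T/S\rfloor$ steps. Divide each into $b=\lfloor n/w\rfloor$ windows of length $w=\lfloor\theta\ln n/(16\Delta^2)\rfloor$. For large $A_0$, we have $w\ge\theta\ln n/(32\Delta^2)$ and $b\ge128\sqrt n$. Fix a base ranking. Independently in each block, with probability $1/2$ use it throughout. Otherwise, exchange ranks $C$ and $C+1$ from the start of a uniformly chosen window until the end of the block. Keep the final ranking after the last block. This makes at most $S$ changes.

Consider one block. Let $\Pb_0$ be the law without an exchange, and $\Pb_v$ the law with an exchange at window $v$. If the expected regret of the block under $\Pb_0$ is at least $(\theta/\Delta)\ln n$, it already contributes the required amount.

Otherwise, let $E_v$ be the event that at least half the steps of window $v$ use a cache other than the base optimum. Each such step costs at least $\Delta$ under $\Pb_0$, so $\sum_v\Pb_0(E_v)\le64$. At least half the windows thus have $\Pb_0(E_v)\le128/b\le n^{-1/2}$. Even with full observation, the relative entropy up to the end of window $v$ satisfies
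\[
\mathrm{KL}(\Pb_v\|\Pb_0)\le w\Delta\ln(\theta/\mu_{C+1})\le2w\Delta^2/\theta\le(\ln n)/8 .
\]
The inequality $\Pb_v(E_v)\ln(1/\Pb_0(E_v))\le\mathrm{KL}(\Pb_v\|\Pb_0)+\ln2$ gives $\Pb_v(E_v)\le1/2$ for these windows. The expected regret under $\Pb_v$ is then at least $w\Delta/4\gtrsim(\theta/\Delta)\ln n$. Summing over the blocks completes the proof.
\end{proof}

\subsection{Zipf Popularity}

\begin{cor}
Fix $\beta>0$, and let $\mu_i\propto i^{-\beta}$ with $L\ge2C\ge4$. With constants depending only on $\beta$,
\[
R^*(\mu)=\Theta(L\ln C+C\ln^2C).
\]
If also $C\ge2\beta$, $S\ge1$ and $T/S\ge A_0(L/\Delta)^5$, then
\[
R^*_{S,T}(\mu)=\Theta\big(S\,(L\ln C+C\ln^2C+C\ln(T/S))\big).
\]
\end{cor}
\begin{proof}
We have $h_0=\Theta(L)$, $k_0=C$ and $W=\theta/\Delta=\Theta(C)$, so $\rho=\log_2C+O(1)$. For $1\le r\le\rho$, both $m_r$ and $k_r$ are $\Theta(C2^{-r})$, and $h_r=\Theta(C)$. Hence $\sum_rh_r\ln(2k_r)=\Theta(L\ln C+C\ln^2C)$. The remaining part of $\Psi$ is at most $H\ln(\rho+1)$, where $H=O(L+C\ln C)$, so it does not change the order. Finally, the profile is log-convex, and $C\ge2\beta$ ensures $\mu_{C+1}\ge\theta/2$. Apply Theorems \ref{main} and \ref{track}.
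\end{proof}

\section{Conclusion}

We determined, up to universal constants, how many hits a cache must lose in order to learn a fixed ranking under partial observation, for every known profile with a positive boundary gap. Under the conditions of Theorem \ref{track}, a change of ranking costs one relearning plus a logarithmic detection term, and both costs are unavoidable. This gives a precise form to the link between learning and tracking proposed in \cite{bura}.

Our results are analytical. The constants have not been optimized, and the algorithms use the exact profile and keep statistics for every file. We leave open the optimal tracking regret for irregular profiles and for more frequent changes.

\end{document}
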